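\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newtheorem{rmk}{Remark}[section]

\newcommand{\bU}{\mathbf{U}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\Sup}{\mathbf{Sup}}
\newcommand{\Def}{\mathbf{Def}}
\newcommand{\Acc}{\mathbf{Acc}}
\newcommand{\LSac}{\mathfrak{LS}_{ac}}
\newcommand{\LSec}{\mathfrak{LS}_{ec}}

\title{A Short Proof of the Labelling--Extension Equivalence for Support-Acyclic Evidential-Based Higher-Order Set Argumentation Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang's Evidential-Based Higher-Order Set Argumentation Frameworks (EHSAFs) are finite frameworks with two complete semantics, one given by local labelling conditions and one by extensions. Tang's main theorem states that every extension-based complete labelling is an adjacent complete labelling, and that the converse holds under support-acyclicity. We give a short proof, without support trees or a case analysis on labels. It rests on one fact: the set of elements supported by a given set is the least solution of a monotone equation, and is the only solution if there are no support cycles. The proof needs acyclicity only among the elements that are not prima-facie, and it also yields an exact criterion for frameworks with cycles. We further give brief proofs that the adjacent complete labellings are the three-valued {\L}ukasiewicz models of the normal encoding and that, for the standard negation and a continuous, zero-divisor-free, $\frac12$-idempotent t-norm, they are the ternarisations of its fuzzy models.
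\end{abstract}

\section{Introduction}

In Dung's abstract argumentation \cite{dung1995}, complete semantics can be described globally, through extensions, or locally, through three-valued labellings, and the two descriptions agree \cite{caminada2009}. Evidential support \cite{oren2008,polberg2014,cayrol2018} disturbs this agreement. An extension may contain an element only if its support can be traced back to prima-facie elements, whereas a local condition cannot tell such support from circular support.

Tang \cite{tang2026} studied this question for \emph{Evidential-Based Higher-Order Set Argumentation Frameworks} (EHSAFs). In these finite frameworks, any non-empty set of arguments, attacks and supports may attack or support any argument, attack or support. The local semantics is called \emph{adjacent complete}, and the global one \emph{extension-based complete}. The main theorem \cite[Theorems 2 and 3, Corollary 2]{tang2026} says that extension-based complete labellings are always adjacent complete, and that the two semantics coincide on support-acyclic frameworks. Its proof, the only one we know of, passes through support trees and seven lemmas.

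In this paper we derive the theorem from a single fixed-point lemma. Let $\bB(X)$ be the set of elements that are prima-facie or are supported by $X$ in one step. We show that the set $\Sup(S)$ of elements evidentially supported by $S$ is the least solution of
\[
Y=\bB(S\cap Y),
\]
and is the only solution under acyclicity. Each of the two semantics is a pair of set equations, and the pairs differ only in that one has $\Sup$ where the other has $\bB$. One inclusion then holds because $\Sup(S)$ is a solution, and the other because it is the only one. Comparing arbitrary fixed points with least ones in this way is an idea from logic programming \cite{fages1994,denecker2000}, but the only outside result that we use is the Knaster--Tarski theorem.

Our contributions are the following.
\begin{enumerate}
\item We prove the main theorem from the definitions. For the converse inclusion we assume only that the non-prima-facie elements form no support cycle (Sections~\ref{sec:sup} and~\ref{sec:main}).
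\item For every EHSAF, we determine exactly which adjacent complete labellings are extension-based (Section~\ref{sec:cycles}).
\item We give brief proofs of the correspondences in \cite{tang2026} between adjacent complete labellings and models of the normal encoding. They hold in three-valued {\L}ukasiewicz logic and, under conditions on the t-norm and the negation, in fuzzy logics (Section~\ref{sec:enc}).
\end{enumerate}

Section~\ref{sec:prelim} gives all the definitions we need. Section~\ref{sec:basic} treats the two basic semantics, and Section~\ref{sec:enc} the encoded ones. Section~\ref{sec:related} compares the proof with earlier work, and Section~\ref{sec:concl} sums up.

\section{Preliminaries}\label{sec:prelim}

\subsection{Syntax and Semantics of EHSAFs}

Apart from weak support-acyclicity, the notions in this subsection are those of \cite[Section 3]{tang2026}. We state them with one abbreviation, the \emph{body} of an interaction.

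\begin{defn}[EHSAF \cite{tang2026}]
Let $\mathbb{U}$ be a finite set of arguments, attacks and supports, and let $\mathbb{P}\subseteq\mathbb{U}$. Each \emph{interaction} (attack or support) has a non-empty \emph{source} contained in $\mathbb{U}$ and a \emph{target} in $\mathbb{U}$. The associated \emph{EHSAF} $\mathcal{F}$ is obtained by adding the following \emph{auxiliary elements}:
\begin{itemize}
\item two arguments $\bot$ and $\top$;
\item an attack with source $\{\bot\}$ on each $\beta\in\mathbb{U}$ that has no attack;
\item a support with source $\{\bot\}$ for each $\beta\in\mathbb{U}\setminus\mathbb{P}$ that has no support;
\item a support with source $\{\top\}$ for each $\beta\in\mathbb{P}$.
\end{itemize}
The enlarged set is denoted by $\bU$. The \emph{prima-facie set} $\bP$ consists of $\mathbb{P}$ and all auxiliary elements other than $\bot$.
\end{defn}

Note that no auxiliary element is a target. The \emph{body} of an interaction $r$ with source $H$ is $b(r)=H\cup\{r\}$. A \emph{labelling} is a map $L:\bU\to[0,1]$. It is \emph{three-valued} if its values lie in $\{0,\frac12,1\}$, and \emph{proper} if it gives $0$ to $\bot$ and $1$ to all other auxiliary elements.

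\begin{defn}[Adjacent Complete Labelling \cite{tang2026}]\label{def:ac}
A proper three-valued labelling $L$ is \emph{adjacent complete} if, for every $\beta\in\mathbb{U}$:
\begin{itemize}
\item[(a)] $L(\beta)=1$ iff the body of every attack on $\beta$ contains an element labelled $0$, and the body of some support of $\beta$ is labelled $1$ throughout;
\item[(b)] $L(\beta)=0$ iff the body of some attack on $\beta$ is labelled $1$ throughout, or the body of every support of $\beta$ contains an element labelled $0$.
\end{itemize}
The set of these labellings is $\LSac(\mathcal{F})$. Those that omit the value $\frac12$ are \emph{adjacent stable}.
\end{defn}

\begin{defn}[Extension-Based Complete Labelling \cite{tang2026}]\label{def:ec}
For $S\subseteq\bU$, put
\begin{align*}
\Def_a(S)&=\{x\mid b(k)\subseteq S\text{ for some attack $k$ on }x\},\\
\Sup(S)&=\bP\cup\{x\mid b(t)\subseteq S\cap\Sup(S\setminus\{x\})\text{ for some support $t$ of }x\},\\
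\Def(S)&=\Def_a(S)\cup\bigl(\bU\setminus\Sup(\bU\setminus\Def_a(S))\bigr),\\
\Acc(S)&=\{x\in\Sup(S)\mid b(k)\cap\Def(S)\neq\varnothing\text{ for every attack $k$ on }x\}.
\end{align*}
The set $S$ is \emph{self-supporting} if $S\subseteq\Sup(S)$. It is a \emph{complete extension} if $S\cap\Def(S)=\varnothing$ and $S=\Acc(S)$. In the latter case, the labelling equal to $1$ on $S$, to $0$ on $\Def(S)$ and to $\frac12$ elsewhere is \emph{extension-based complete}. The set of these labellings is $\LSec(\mathcal{F})$.
\end{defn}

The recursion for $\Sup$ has exactly one solution, by induction on $|S|$. Indeed, for $x\in S$ it refers only to a smaller set. This determines $S\cap\Sup(S)$, which is all that it refers to when $x\notin S$.

\begin{defn}[Support-Acyclicity]\label{def:acyc}
Write $y\prec x$ if $y$ lies in the body of some support of $x$. An EHSAF is \emph{support-acyclic} \cite{tang2026} if there is a map $\rho:\bU\to\mathbb{N}$ that vanishes on $\bP$ and satisfies $\rho(y)<\rho(x)$ whenever $y\prec x$. We call it \emph{weakly support-acyclic} if the restriction of $\prec$ to $\bU\setminus\bP$ has no cycle, where $x\prec x$ counts as a cycle.
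\end{defn}

\begin{rmk}
Support-acyclicity implies weak support-acyclicity, since $\rho$ increases strictly along $\prec$. Taken literally, the rank condition forces $\mathbb{P}=\varnothing$, because $\top\prec\beta$ and $\rho(\beta)=0$ for $\beta\in\mathbb{P}$. The intended condition is presumably that the inequality holds for $x\notin\bP$. This too implies weak support-acyclicity, so our theorem covers both readings.
\end{rmk}

\subsection{Propositional Logic Systems}\label{sec:logic}

In each logic below, $\wedge$ is interpreted by an operation $\otimes$ and $\neg$ by an operation $\nu$. A finite disjunction $\bigvee_i\varphi_i$ abbreviates $\neg\bigwedge_i\neg\varphi_i$, and $\varphi\leftrightarrow\psi$ abbreviates $(\varphi\to\psi)\wedge(\psi\to\varphi)$.
\begin{itemize}
\item The {\L}ukasiewicz logic $\mathcal{PL}_3^L$ has values $\{0,\frac12,1\}$, with $\otimes=\min$, $\nu(u)=1-u$ and implication $\min\{1,1-u+v\}$. Its disjunction is $\max$. Classical logic $\mathcal{PL}_2$ is its restriction to $\{0,1\}$.
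\item A fuzzy logic $\mathcal{PL}^{\nu,\otimes}_{[0,1]}$ has values $[0,1]$. Here $\otimes$ is a continuous t-norm (commutative, associative and monotone, with unit $1$), and implication is its residuum $\max\{w\mid u\otimes w\le v\}$ \cite{hajek1998}. The negation $\nu$ is continuous and non-increasing, with $\nu(0)=1$ and $\nu(1)=0$.
\end{itemize}
The \emph{standard negation} is $1-u$. A t-norm is \emph{zero-divisor-free} if $u\otimes v>0$ whenever $u,v>0$, and \emph{$\frac12$-idempotent} if $\frac12\otimes\frac12=\frac12$.

In all these logics $u\otimes v\le\min\{u,v\}$, so a conjunction has value $1$ iff all its conjuncts do. The implication from $u$ to $v$ has value $1$ iff $u\le v$, so an equivalence has value $1$ iff its two sides have the same value.

\section{Equivalence of the Basic Semantics of EHSAFs}\label{sec:basic}

Fix an EHSAF $\mathcal{F}$, and define the monotone \emph{one-step support operator}
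\[
\bB(X)=\bP\cup\{x\mid b(t)\subseteq X\text{ for some support $t$ of }x\}\qquad(X\subseteq\bU).
\]
The recursion in Definition~\ref{def:ec} then reads
\begin{equation}\label{eq:rec}
x\in\Sup(S)\;\Longleftrightarrow\;x\in\bB\bigl(S\cap\Sup(S\setminus\{x\})\bigr).
\end{equation}

\subsection{The Support Operator as a Fixed Point}\label{sec:sup}

The Knaster--Tarski theorem \cite{tarski1955} states that a monotone map $f:2^{\bU}\to2^{\bU}$ has a least fixed point, namely $\bigcap\{Y\mid f(Y)\subseteq Y\}$.

\begin{lem}[Fixed-Point Characterisation of $\Sup$]\label{lem:fix}
For $S\subseteq\bU$, consider the equation
\begin{equation}\label{eq:fix}
Y=\bB(S\cap Y).
\end{equation}
\begin{enumerate}
\item $\Sup(S)$ is the least solution of \eqref{eq:fix}, and it is monotone in $S$.
\item If $\mathcal{F}$ is weakly support-acyclic, then $\Sup(S)$ is the only solution.
\end{enumerate}
\end{lem}

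\begin{proof}
(1) Let $\sigma(S)=\bigcap\{Y\mid\bB(S\cap Y)\subseteq Y\}$ be the least solution. This formula shows that $\sigma$ is monotone. Since \eqref{eq:rec} determines $\Sup$, it suffices to check that $\sigma$ satisfies \eqref{eq:rec}. Fix $S$ and $x$, and put $Z=\sigma(S\setminus\{x\})$. Then
\[
Z=\bB\bigl((S\setminus\{x\})\cap Z\bigr)\subseteq\bB(S\cap Z)\subseteq\bB(S\cap\sigma(S))=\sigma(S).
\]
If $x\in Z$, all these sets contain $x$. If $x\notin Z$, the first inclusion is an equality, so $Z$ solves \eqref{eq:fix}, and all these sets are equal because $\sigma(S)$ is the least solution. In both cases $x\in\sigma(S)$ iff $x\in\bB(S\cap Z)$, as required.

(2) Let $Y$ be a solution and put $W=Y\setminus\Sup(S)$. By (1), each $x\in W$ lies in $\bB(S\cap Y)$ but not in $\bB(S\cap\Sup(S))$. Hence $x\notin\bP$, and the body of some support of $x$ meets $W$. Thus $W\subseteq\bU\setminus\bP$, and every element of $W$ has a $\prec$-predecessor in $W$. As $W$ is finite and contains no cycle, it is empty. So $Y\subseteq\Sup(S)$, and (1) gives equality.
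\end{proof}

\subsection{Labelling-Based and Extension-Based Semantics}\label{sec:main}

For a three-valued labelling $L$, write
\[
E=\{x\mid L(x)=1\},\qquad N=\{x\mid L(x)\neq0\},\qquad T=\bU\setminus\Def_a(E).
\]
Then $E\subseteq N$. A body is labelled $1$ throughout iff it is a subset of $E$, and it contains an element labelled $0$ iff it is not a subset of $N$. The next lemma only rewrites the two definitions in this notation.

\begin{lem}[The Two Semantics as Set Equations]\label{lem:eq}
A three-valued labelling $L$ is adjacent complete iff
\begin{equation}\label{eq:ac}
E=\bB(E)\setminus\Def_a(N)\quad\text{and}\quad N=T\cap\bB(N),
\end{equation}
and it is extension-based complete iff
\begin{equation}\label{eq:ec}
E=\Sup(E)\setminus\Def_a(N)\quad\text{and}\quad N=T\cap\Sup(T).
\end{equation}
\end{lem}

\begin{proof}
For any $X$, an auxiliary element $x$ lies outside $\Def_a(X)$, and it lies in $\bB(X)$ iff $x\neq\bot$. So on auxiliary elements \eqref{eq:ac} says exactly that $L$ is proper. If $L$ is proper, the auxiliary support of each $\beta\in\mathbb{P}$ has its body in $E\subseteq N$. Hence, for $\beta\in\mathbb{U}$ and $X\in\{E,N\}$, we have $\beta\in\bB(X)$ iff some support of $\beta$ has its body in $X$. At $\beta$, the first equation of \eqref{eq:ac} is therefore condition (a) of Definition~\ref{def:ac}, and the second is condition (b) with both sides negated.

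By Definition~\ref{def:ec}, $L$ is extension-based complete iff $N=\bU\setminus\Def(E)$ and $E=\Acc(E)$; the requirement $E\cap\Def(E)=\varnothing$ then follows from $E\subseteq N$. Now $\bU\setminus\Def(E)=T\cap\Sup(T)$ by the definition of $\Def$. When this set equals $N$, the definition of $\Acc$ reads $\Acc(E)=\Sup(E)\setminus\Def_a(N)$.
\end{proof}

\begin{thm}[Equivalence of the Two Complete Semantics]\label{thm:main}
Every EHSAF $\mathcal{F}$ satisfies $\LSec(\mathcal{F})\subseteq\LSac(\mathcal{F})$. If $\mathcal{F}$ is weakly support-acyclic, and in particular if it is support-acyclic, then $\LSec(\mathcal{F})=\LSac(\mathcal{F})$.
\end{thm}

\begin{proof}
The systems \eqref{eq:ac} and \eqref{eq:ec} coincide as soon as
\begin{equation}\label{eq:bridge}
\Sup(E)=\bB(E)\quad\text{and}\quad\Sup(T)=\bB(N).
\end{equation}

If \eqref{eq:ec} holds, then $E\cap\Sup(E)=E$ and $T\cap\Sup(T)=N$. So \eqref{eq:bridge} is the identity $\Sup(S)=\bB(S\cap\Sup(S))$ of Lemma~\ref{lem:fix}(1) for $S=E$ and $S=T$.

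If \eqref{eq:ac} holds, then $E\cap\bB(E)=E$ and $T\cap\bB(N)=N$. So $\bB(E)$ solves \eqref{eq:fix} for $S=E$, and $\bB(N)$ solves it for $S=T$. Under weak support-acyclicity, Lemma~\ref{lem:fix}(2) gives \eqref{eq:bridge}.
\end{proof}

This completes the proof of the main theorem. The remaining results supplement it.

\subsection{Frameworks with Support Cycles}\label{sec:cycles}

\begin{cor}[Exact Criterion]\label{cor:exact}
In any EHSAF, an adjacent complete labelling is extension-based complete iff both $E$ and $N$ are self-supporting.
\end{cor}

\begin{proof}
By \eqref{eq:ac} we have $N\subseteq T$, so $\Sup(N)\subseteq\Sup(T)$.

Suppose that $E$ and $N$ are self-supporting. Lemma~\ref{lem:fix}(1) gives $\Sup(E)=\bB(E)$ and $\bB(N)=\Sup(N)\subseteq\Sup(T)$. By \eqref{eq:ac}, $\bB(N)$ solves \eqref{eq:fix} for $S=T$, so also $\Sup(T)\subseteq\bB(N)$. Thus \eqref{eq:bridge} holds, and \eqref{eq:ec} follows.

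Conversely, suppose that \eqref{eq:ec} holds. Then $E\subseteq\Sup(E)$. From $\Sup(N)\subseteq\Sup(T)$ and $N=T\cap\Sup(T)$ we get $T\cap\Sup(N)=N\cap\Sup(N)$. So $\Sup(N)$ solves \eqref{eq:fix} for $S=T$, and $N\subseteq\Sup(T)\subseteq\Sup(N)$.
\end{proof}

\begin{exmp}[Mutual Support, from \cite{tang2026}]
Let $\mathbb{U}$ consist of arguments $p,q$ and supports $(\{p\},q)$, $(\{q\},p)$, with only the two supports in $\mathbb{P}$. There are three adjacent complete labellings: they give $1$ to the supports and a common value to $p$ and $q$. For every $S$, the least solution of \eqref{eq:fix} is $\bP$. By Corollary~\ref{cor:exact}, only the common value $0$ gives an extension-based labelling. For the common value $\frac12$ the set $E=\bP$ is self-supporting, so the condition on $N$ cannot be omitted.
\end{exmp}

\section{Encoded Semantics of EHSAFs}\label{sec:enc}

\begin{defn}[Normal Encoding \cite{tang2026}]
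For $\beta\in\mathbb{U}$, let $\mathcal{K}_\beta$ and $\mathcal{T}_\beta$ be the sets of attacks and supports with target $\beta$. Both are non-empty. Put
\[
\Phi_\beta=\Bigl(\bigwedge_{k\in\mathcal{K}_\beta}\neg\bigwedge_{y\in b(k)}y\Bigr)\wedge\Bigl(\bigvee_{t\in\mathcal{T}_\beta}\ \bigwedge_{y\in b(t)}y\Bigr),
\qquad
ec_n(\mathcal{F})=\bigwedge_{\beta\in\mathbb{U}}(\beta\leftrightarrow\Phi_\beta).
\]
A \emph{model} of $\mathcal{F}$ in a logic is a proper labelling, with values in that logic, under which $ec_n(\mathcal{F})$ has value $1$.
\end{defn}

Write $L(\varphi)$ for the value of a formula $\varphi$ under $L$. By Section~\ref{sec:logic}, a proper labelling is a model iff
\begin{equation}\label{eq:model}
L(\beta)=L(\Phi_\beta)\qquad\text{for all }\beta\in\mathbb{U}.
\end{equation}
Written out, these are the three-valued and fuzzy equational systems of \cite{tang2026}, so the results below apply equally to the equational semantics.

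\subsection{Discrete Encoded Semantics}

\begin{thm}[{\cite[Theorems 1, 4 and 5]{tang2026}}]\label{thm:three}
For every EHSAF, the models in $\mathcal{PL}_3^L$ are the adjacent complete labellings, and the models in $\mathcal{PL}_2$ are the adjacent stable labellings.
\end{thm}

\begin{proof}
In $\mathcal{PL}_3^L$,
\[
L(\Phi_\beta)=\min\Bigl\{\min_{k\in\mathcal{K}_\beta}\bigl(1-\min_{y\in b(k)}L(y)\bigr),\ \max_{t\in\mathcal{T}_\beta}\,\min_{y\in b(t)}L(y)\Bigr\}.
\]
Hence the right-hand sides of (a) and (b) in Definition~\ref{def:ac} say that $L(\Phi_\beta)=1$ and that $L(\Phi_\beta)=0$, respectively. As there is only one other value, (a) and (b) together are equivalent to $L(\beta)=L(\Phi_\beta)$. Restricting to $\{0,1\}$-valued labellings gives the second claim.
\end{proof}

\subsection{Fuzzy Encoded Semantics}

Let $\tau:[0,1]\to\{0,\frac12,1\}$ fix $0$ and $1$ and send every other number to $\frac12$. The \emph{ternarisation} of a labelling $L$ is $\tau\circ L$.

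\begin{thm}[{Ternarisation; cf.\ \cite[Theorems 13--15]{tang2026}}]\label{thm:fuzzy}
Let $\mathcal{F}$ be an EHSAF, and consider its models in $\mathcal{PL}^{\nu,\otimes}_{[0,1]}$.
\begin{enumerate}
\item If $\otimes$ is zero-divisor-free and $\nu$ maps $(0,1)$ into $(0,1)$, then the ternarisation of every model is adjacent complete.
\item If $\otimes$ is $\frac12$-idempotent and $\nu(\frac12)=\frac12$, then every adjacent complete labelling is a model.
\end{enumerate}
In particular, if $\nu$ is the standard negation and $\otimes$ is zero-divisor-free and $\frac12$-idempotent, then $\LSac(\mathcal{F})$ is the set of ternarisations of models.
\end{thm}

\begin{proof}
Each $\Phi_\beta$ is built from $\wedge$ and $\neg$. So a map between truth domains that fixes $0$ and $1$ and commutes with these two connectives carries proper solutions of \eqref{eq:model} to proper solutions of \eqref{eq:model}.

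In (1), $\tau$ is such a map into $\mathcal{PL}_3^L$. Indeed, $\tau(\nu(u))=1-\tau(u)$ by the hypothesis on $\nu$. Also $\tau(u\otimes v)=\min\{\tau(u),\tau(v)\}$, since each side is $1$ iff $u=v=1$, and is $0$ iff $u=0$ or $v=0$. In (2), the inclusion of $\{0,\frac12,1\}$ in $[0,1]$ is such a map, since $\otimes$ and $\nu$ agree with $\min$ and $1-u$ on these three values. Both claims now follow from Theorem~\ref{thm:three}. The last statement holds because $\tau\circ L=L$ for three-valued $L$.
\end{proof}

Part (1) is stated in \cite[Theorem 13]{tang2026} for a continuous negation, with no further condition. The proof there uses that $\nu(u)=1$ only for $u=0$ and that $\nu(u)=0$ only for $u=1$, which is our hypothesis on $\nu$. It holds for every strictly decreasing negation, and it cannot be dropped.

\begin{exmp}[The Condition on the Negation Is Needed]
Take the product t-norm and $\nu(u)=\min\{1,2-2u\}$. Let $\mathbb{U}=\mathbb{P}$ consist of arguments $p,q,r$ and attacks $(\{p\},p)$, $(\{q\},q)$, $(\{p,q\},r)$. Give $\frac23$ to $p$ and $q$, give $0$ to $\bot$, and give $1$ to all other elements. This is a model, because $\nu(\frac23)=\frac23$ and $\nu(\frac49)=1$. Its ternarisation violates condition (a) at $r$.
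\end{exmp}

\section{Related Work}\label{sec:related}

\subsection{Evidential Support Frameworks}

Evidential support is due to Oren and Norman \cite{oren2008}. Polberg and Oren \cite{polberg2014} revised its recursive definition and characterised it by sequences of arguments. Lemma~\ref{lem:fix}(1) is a fixed-point counterpart of that characterisation. The operators in Definition~\ref{def:ec} were adapted by Tang from the recursive frameworks of Cayrol et al.\ \cite{cayrol2018}. An earlier analogue of the main theorem, for higher-order frameworks with necessary supports, appears in \cite{tang2025supports}.

\paragraph{Comparison with the original proof}
\begin{itemize}
\item \emph{Connection}: Apart from its weaker hypothesis, Theorem~\ref{thm:main} is Tang's statement. Both proofs must deal with the deletion of $x$ in the recursion \eqref{eq:rec}.
\item \emph{Difference}: The proof in \cite{tang2026} introduces support trees and uses Lemmas 1, 3--6, 9 and 10 of that paper. These contain an induction on tree height, one on derivation depth and two on rank, and the three labels are then treated separately. Here the deletion is handled by one chain of inclusions, acyclicity is used once, and both directions reduce to the same identities \eqref{eq:bridge}. The least fixed point in \cite[Lemma 1]{tang2026} is that of $S\mapsto\Sup(S)$, whereas we describe each value $\Sup(S)$ as a fixed point of a non-recursive map. We also avoid \cite[Lemma 9]{tang2026}, which says that elements labelled $0$ are defeated. Its printed proof applies that same implication to the body of a support without setting up an induction.
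\end{itemize}

\subsection{Logic Programming and Fixed-Point Semantics}

The normal encoding resembles Clark's completion \cite{clark1978}, and Theorem~\ref{thm:main} is a three-valued analogue of Fages' theorem that completion and stable semantics agree for programs without positive cycles \cite{fages1994,erdem2003}. The descent in Lemma~\ref{lem:fix}(2) is the classical argument for that theorem. Representing a three-valued interpretation by two nested sets, and comparing fixed points with least fixed points componentwise, is the method of approximation fixpoint theory \cite{denecker2000}, which Strass \cite{strass2013} applied to argumentation. We claim no novelty for these ideas.

\paragraph{Comparison with translations into logic programs}
\begin{itemize}
\item \emph{Connection}: Alfano et al.\ \cite{alfano2020,alfano2024} identify the complete extensions of recursive bipolar frameworks with the partial stable models of a logic program. This suggests another route to Theorem~\ref{thm:main}.
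\item \emph{Difference}: Their theorems concern necessary and deductive support. For EHSAFs, that route would need a new translation theorem, which must itself analyse \eqref{eq:rec}, followed by a three-valued form of Fages' theorem. Our proof needs neither a program nor its reducts.
\end{itemize}

\subsection{Logical Encodings of Argumentation Frameworks}

Three-valued and fuzzy encodings of frameworks with set attackers were developed by Tang, Wu and Zhou \cite{tang2025set}. The method was extended to EHSAFs in \cite{tang2026} and to quadripolar frameworks in \cite{tang2026quad}. Our proof of Theorem~\ref{thm:three} condenses the direct verification in \cite{tang2026}. In Theorem~\ref{thm:fuzzy}, the case analyses of that paper are replaced by the standard fact that homomorphisms preserve solutions of equations.

\section{Conclusion}\label{sec:concl}

The relation between the two complete semantics of an EHSAF is governed by the equation $Y=\bB(S\cap Y)$. Extension-based complete labellings are adjacent complete because $\Sup(S)$ solves this equation. The converse holds under weak support-acyclicity because the solution is then unique. In an arbitrary EHSAF, an adjacent complete labelling comes from an extension exactly when its accepted elements and its non-rejected elements both form self-supporting sets.

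\begin{thebibliography}{99}

\bibitem{alfano2020}
G.~Alfano, S.~Greco, F.~Parisi, and I.~Trubitsyna.
On the semantics of abstract argumentation frameworks: A logic programming approach.
arXiv:2008.02550, 2020.

\bibitem{alfano2024}
G.~Alfano, S.~Greco, F.~Parisi, and I.~Trubitsyna.
Cyclic supports in recursive bipolar argumentation frameworks: Semantics and LP mapping.
\emph{Theory and Practice of Logic Programming}, 24(4):921--941. arXiv:2408.08916, 2024.

\bibitem{caminada2009}
M.~Caminada and D.~Gabbay.
A logical account of formal argumentation.
\emph{Studia Logica}, 93:109--145, 2009.

\bibitem{cayrol2018}
C.~Cayrol, J.~Fandinno, L.~Fari\~nas del Cerro, and M.-C. Lagasquie-Schiex.
Argumentation frameworks with recursive attacks and evidence-based supports.
In \emph{Foundations of Information and Knowledge Systems (FoIKS)}, 2018.

\bibitem{clark1978}
K.~L. Clark.
Negation as failure.
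In \emph{Logic and Data Bases}, pages 293--322. Plenum Press, 1978.

\bibitem{denecker2000}
M.~Denecker, V.~Marek, and M.~Truszczy\'nski.
Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning.
In \emph{Logic-Based Artificial Intelligence}, pages 127--144. Kluwer, 2000.

\bibitem{dung1995}
P.~M. Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games.
\emph{Artificial Intelligence}, 77(2):321--357, 1995.

\bibitem{erdem2003}
E.~Erdem and V.~Lifschitz.
Tight logic programs.
\emph{Theory and Practice of Logic Programming}, 3(4--5):499--518, 2003.

\bibitem{fages1994}
F.~Fages.
Consistency of Clark's completion and existence of stable models.
\emph{Journal of Methods of Logic in Computer Science}, 1:51--60, 1994.

\bibitem{hajek1998}
P.~H\'ajek.
\emph{Metamathematics of Fuzzy Logic}.
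Kluwer, 1998.

\bibitem{oren2008}
N.~Oren and T.~J. Norman.
Semantics for evidence-based argumentation.
In \emph{Computational Models of Argument (COMMA)}, 2008.

\bibitem{polberg2014}
S.~Polberg and N.~Oren.
Revisiting support in abstract argumentation systems.
In \emph{Computational Models of Argument (COMMA)}, 2014.

\bibitem{strass2013}
H.~Strass.
Approximating operators and semantics for abstract dialectical frameworks.
\emph{Artificial Intelligence}, 205:39--70, 2013.

\bibitem{tang2025supports}
S.~Tang.
Encoding higher-order argumentation frameworks with supports to propositional logic systems.
arXiv:2512.23507, 2025.

\bibitem{tang2026}
S.~Tang.
Evidential-based higher-order set argumentation framework.
arXiv:2608.27824, 2026.

\bibitem{tang2026quad}
S.~Tang.
Higher-order quadripolar argumentation framework and encoded semantics.
arXiv:2609.15008, 2026.

\bibitem{tang2025set}
S.~Tang, J.~Wu, and N.~Zhou.
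Encoding argumentation frameworks with set attackers to propositional logic systems.
arXiv:2504.08370, 2025.

\bibitem{tarski1955}
A.~Tarski.
A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific Journal of Mathematics}, 5(2):285--309, 1955.

\end{thebibliography}

\end{document}
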